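\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Ti}{T_{\mathrm{ini}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}

\title{Finite-Horizon Linear-Quadratic Games with Unknown Dynamics:\\ Singular Stages and Minimal Data}
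\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feedback Nash equilibria (FNEs) of $T$-stage linear-quadratic games in which the dynamics and the state are unknown. The players hold noise-free offline input/output data, and their strategies depend on $\Ti$ initial samples and all past inputs. Huang, Yang, Cao and Mei characterized these equilibria by coupled equations built from a Hankel matrix of depth greater than $\Ti+T$. We show that a game can have FNEs although those equations have no solution. We then characterize equilibria in arbitrary strategies, under a rank condition of depth only $\Ti+1$. There is exactly one FNE if and only if all stage matrices are invertible with positive semidefinite diagonal blocks. If the weights on opponents' inputs are positive semidefinite, one backward pass of linear algebra decides existence and gives every equilibrium path. In contrast, deciding whether an affine FNE exists is $\exists\R$-hard, and with indefinite weights deciding whether any FNE exists is NP-hard. The rank condition is also necessary when the only prior knowledge is that the lag is at most $\Ti$. Suppose that $T\ge2$, that $\Ti$ exceeds the true lag, that all output weights are nonzero, and that some player can influence her own weighted output within the horizon. Then data violating the condition admit no strategy profile that is an FNE for all systems consistent with them.
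\end{abstract}

\section{Introduction}

Linear-quadratic (LQ) games are a basic model of repeated strategic interaction through a shared system, with uses in control, economics and robotics. Their standard solution is the feedback Nash equilibrium (FNE). Over a finite horizon it is computed backward in time, by solving one linear system per stage. If every stage matrix is invertible, the equilibrium is unique and affine \cite[Corollary 6.1 and Remark 6.5]{BO}. The usual sign conditions on the weights do not guarantee invertibility, so recent work either assumes it \cite{SHK} or enforces it by smallness conditions \cite{HYMM}.

For unknown dynamics, Nortmann et al.\ \cite{NMSM} give iterative data-driven algorithms that use state measurements. Huang et al.\ \cite{HYCM} consider the harder setting in which only inputs and outputs are recorded. They assume a rank condition on a Hankel matrix of depth $L>\Ti+T$, where $T$ is the horizon and $\Ti$ is the length of the initial data. Their Theorem 3.3 states that the game has the same FNEs as the known-dynamics game and that all of them are affine. Their Theorem 3.7 states that an FNE exists exactly when a set of coupled equations is solvable, and expresses uniqueness through all solutions of these equations. They also give an algorithm for invertible stage matrices, a condition they show to be sufficient for existence.

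Two problems remain. The first is that these characterizations can fail when a stage matrix is singular (Examples \ref{ex:two} and \ref{ex:six}). A singular stage can have a continuum of equilibria, and the choice among them can punish earlier deviations. This mechanism is familiar from finitely repeated games. It is due to Beno\^it and Krishna \cite{BK}, and Smith \cite{Smith} observed that the set of players who can be punished grows recursively; see also \cite{DJ}. Those results concern limit payoffs as the horizon grows. We adapt the idea to LQ games, where it yields an exact description at every horizon.

The second problem is how much data an equilibrium needs. A rank condition of depth $\Ti+1$ is known to suffice for predicting trajectories of any length \cite{MWRD,MD}. Its necessity for equilibrium computation is a different matter, since some tasks, such as stabilization, need less data than identification \cite{vWETC}. Van Waarde et al.\ \cite{vWETC} proved that infinite-horizon LQ regulation from state data does require identification, apart from a degenerate case, and left the finite-horizon case open. Data informativity for identification and for prediction from input/output data is studied in \cite{CR,SC}. We know of no necessity result for the FNEs of a finite-horizon general-sum game.

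The main contributions are as follows.
\begin{enumerate}
\item Under the rank condition of depth $\Ti+1$, we prove that the game has exactly one FNE if and only if its stage matrices are invertible with positive semidefinite diagonal blocks. For positive semidefinite cross weights $R^{ij}$, we give a necessary and sufficient condition for existence and describe all equilibrium paths, whether or not the stages are singular. One backward pass checks these conditions. We also determine exactly when the unknown- and known-dynamics games have the same FNEs (Theorem \ref{thm:main}).
\item We prove that the rank condition is necessary when only a bound on the lag is known. If $T\ge2$, all output weights are nonzero and $\Ti$ exceeds the lag, this holds for every cost, except in one explicit case where zero input is the equilibrium. Without these three hypotheses it holds for almost every cost with $R^{ij}\succeq0$, provided some input reaches the output within the horizon (Theorem \ref{thm:data}).
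\item We prove that deciding whether an affine FNE exists, which is what the equations of \cite{HYCM} express, is $\exists\R$-hard. With indefinite cross weights, deciding whether any FNE exists is NP-hard. So the sign condition in our existence test cannot be dropped from any polynomial-time test unless $\mathrm P=\mathrm{NP}$ (Theorem \ref{thm:hard}). In both results the number of players is part of the input.
\end{enumerate}

Section \ref{sec:pre} fixes the model. Section \ref{sec:fin} states the main results, and Section \ref{sec:inf} draws a consequence for the infinite horizon. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes. The main proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

This section recalls the game and a standard way of simulating its dynamics from data.

\subsection{Linear-Quadratic Discrete-time Dynamic Game}

The players are $\cN=\{1,\dots,N\}$ and the stages are $t=1,\dots,T$. Player $i$ chooses $u^i_t\in\R^{m_i}$, and $u_t=\col(u^1_t,\dots,u^N_t)\in\R^m$. Let $E_i$ be the matrix with $u^i_t=E_i^\top u_t$. The dynamics and costs are
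\begin{align}
&x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad x_t\in\R^n,\ y_t\in\R^p,\label{sys}\\
&J^i=\sum_{t=1}^T\delta_i^{t-1}c^i_t(y_t,u_t),\qquad
c^i_t(y,u)=\tfrac12(y-l^i_t)^\top Q^i(y-l^i_t)+\tfrac12u^\top R^iu.\label{cost}
\end{align}
Here $\delta_i\in(0,1]$, $Q^i\succeq0$, $l^i_t$ is a reference, and $R^i=\diag(R^{i1},\dots,R^{iN})$ with $R^{ii}\succ0$. The \emph{cross weights} $R^{ij}$, $j\ne i$, are symmetric and may be indefinite unless we say otherwise. The Markov parameters are $G_0=D$ and $G_k=CA^{k-1}B$, and we put $G^i_k=G_kE_i$.

\subsection{LTI System and Window Representation}

We take $(A,C)$ observable, as it is in a minimal representation. Controllability is not assumed. The \emph{lag} is the least $k\ge1$ for which $\col(C,\dots,CA^{k-1})$ has rank $n$. Throughout, $\ell=\Ti$ is at least the lag.

Let $\cB_L$ be the space of input/output trajectories of length $L$, from arbitrary initial states. Then $\dim\cB_\ell=m\ell+n$ and $n\le p\ell$. The last inequality is strict whenever $\ell$ exceeds the lag. Define the \emph{window} and the \emph{regressor}
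\[
z_t=\col(u_{t-\ell},\dots,u_{t-1},y_{t-\ell},\dots,y_{t-1})\in\cB_\ell,\qquad
\phi_t=\col(z_t,u_t)\in\cR:=\cB_\ell\times\R^m .
\]
The initial data are $z_1=\col(u_{\rm ini},y_{\rm ini})$.

The offline data $\mathcal W_d$ are finitely many exact trajectories of \eqref{sys}. Their Hankel matrix $\mathcal H_L(\mathcal W_d)$ has one column for each segment of $L$ consecutive samples. For $L=\ell+1$, let $M$ collect the regressors of these segments and let $Y_f$ collect their last outputs.

The next lemma is standard; see \cite{WRMD,MD} for the rank condition and \cite{DPT} for the use of the window as a state.

\begin{lemma}\label{lem:win}
There is a matrix $X$ with $x_t=Xz_t$. Hence $y_t=\Theta\phi_t$ with $\Theta=[CX,\ D]$. Moreover, $\im M=\cR$ if and only if $\rank\mathcal H_{\ell+1}(\mathcal W_d)=m(\ell+1)+n$. In that case the data give $\cB_\ell$, and every trajectory satisfies
\begin{equation}\label{win}
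z_{t+1}=\hat Az_t+\hat Bu_t,\qquad y_t=\hat Cz_t+\hat Du_t,
\end{equation}
where $[\hat C,\ \hat D]=Y_fM^\dagger$, and $[\hat A,\ \hat B]$ drops the oldest sample and appends $(u_t,\hat Cz_t+\hat Du_t)$.
\end{lemma}

\begin{proof}
By observability, $x_{t-\ell}$ and then $x_t$ are linear in $z_t$. Thus $Y_f=\Theta M$, and the Hankel matrix has the rank of $M$. Also $\im M\subseteq\cR$ and $\dim\cR=m(\ell+1)+n$. If $\im M=\cR$, then $Y_fM^\dagger=\Theta MM^\dagger$ agrees with $\Theta$ on $\cR$.
\end{proof}

\section{Finite-horizon Unknown-dynamics Game}\label{sec:fin}

The players know the costs and $\mathcal W_d$, but neither $(A,B,C,D)$ nor the state. As in \cite{HYCM}, a \emph{history} at stage $t$ is $U_{t-1}=(z_1,u_1,\dots,u_{t-1})\in\cB_\ell\times\R^{m(t-1)}$. A strategy of player $i$ is a sequence of arbitrary maps $u^i_t=\gamma^i_t(U_{t-1})$. Our condition on the data does not involve $T$.

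\begin{assumption}\label{as}
$\rank\mathcal H_{\ell+1}(\mathcal W_d)=m(\ell+1)+n$.
\end{assumption}

Assumption 3.1 of \cite{HYCM} says that $\mathcal H_L(\mathcal W_d)$ spans $\cB_L$ for some $L>\ell+T$. Truncating the columns shows that it implies ours. The following is Definition 3.2 of \cite{HYCM}.

\begin{definition}\label{def:fne}
A profile $\gamma$ is an \emph{FNE} if, after every history $U_{t-1}$, no player $i$ can lower $J^i$ by changing $\gamma^i_t,\dots,\gamma^i_T$.
\end{definition}

An FNE is \emph{affine} if each $\gamma_t$ is affine. The FNEs of the \emph{known-dynamics game} are those in which $\gamma_t$ depends on the history only through $x_t$. This is the usual notion \cite{BO}, restricted to the states that can occur.

We now define a backward recursion. It carries a set $\cI_t$ of players whose cost after stage $t$ does not depend on which equilibrium is played there. Start from $\cI_T=\cN$ and $V^i_{T+1}=0$. For $i\in\cI_t$, write $V^i_{t+1}(z)=\frac12z^\top P^i_{t+1}z+(S^i_{t+1})^\top z+w^i_{t+1}$ and put
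\[
F^i_t(z,u)=c^i_t(\hat Cz+\hat Du,u)+\delta_iV^i_{t+1}(\hat Az+\hat Bu).
\]
Its gradient in $u$ is $W^i_tu-g^i_t(z)$, where
\begin{align*}
W^i_t&=\hat D^\top Q^i\hat D+R^i+\delta_i\hat B^\top P^i_{t+1}\hat B,\\
g^i_t(z)&=\hat D^\top Q^i(l^i_t-\hat Cz)-\delta_i\hat B^\top(P^i_{t+1}\hat Az+S^i_{t+1}).
\end{align*}
The \emph{stage equation} collects the first-order conditions of the players in $\cI_t$ only:
\begin{equation}\label{stage}
H_tu=g_t(z),\qquad H_t=\col(E_i^\top W^i_t)_{i\in\cI_t},\quad g_t(z)=\col(E_i^\top g^i_t(z))_{i\in\cI_t}.
\end{equation}
If $\cI_t$ is empty, the equation is void and $\ker H_t=\R^m$. The update is
\begin{equation}\label{upd}
\kappa_t(z)=H_t^\dagger g_t(z),\qquad V^i_t(z)=F^i_t(z,\kappa_t(z)),\qquad
\cI_{t-1}=\{i\in\cI_t:\ \ker H_t\subseteq\ker W^i_t\}.
\end{equation}
The windows that can occur at stage $t$ form the space $\cZ_t$, where $\cZ_1=\cB_\ell$ and $\cZ_{t+1}=\hat A\cZ_t+\im\hat B$.

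Call stage $t$ \emph{regular} if $H_t$ is an invertible $m\times m$ matrix and $E_i^\top W^i_tE_i\succeq0$ for all $i$. The game is regular if all its stages are. In that case no player is ever removed, and \eqref{stage}--\eqref{upd} is the classical recursion.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as} holds.
\begin{enumerate}
\item[(I)] Let $R^{ij}\succeq0$ for all $i,j$. The game has an FNE if and only if
\begin{equation}\label{test}
g_t(z)\in\im H_t\qquad\text{for all } z\in\cZ_t,\ t=1,\dots,T.
\end{equation}
In that case, $(u_1,\dots,u_T)$ is played from $z_1$ in some FNE if and only if $H_tu_t=g_t(z_t)$ for all $t$. These paths form an affine space of dimension $\sum_t\dim\ker H_t$. Each player $i\in\cI_0$ pays $V^i_1(z_1)$ on all of them, and the cost of every other player is unbounded above on them.
\item[(II)] For arbitrary cross weights, the game has exactly one FNE if and only if it is regular. This FNE is $u_t=\kappa_t(z_t)$, with costs $V^i_1(z_1)$.
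\item[(III)] For arbitrary cross weights, the unknown- and known-dynamics games have the same FNEs if and only if the former has at most one FNE.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
For regular games, Theorem \ref{thm:main} gives the conclusions of \cite[Theorem 3.3]{HYCM} from data that do not grow with $T$. If all $R^{ij}\succeq0$, the diagonal blocks are automatically positive semidefinite. The invertibility condition of \cite{HYCM} is then necessary as well as sufficient for the existence of a unique FNE. Singular stages are nongeneric, but they are exactly the case that this condition leaves undecided. Parts (I) and (II) also hold, with the same proofs, for one given initial trajectory: take $\cZ_1=\{z_1\}$.
\end{remark}

\begin{remark}
Suppose that all $R^{ij}\succ0$, and let $t_0$ be the last stage with a singular matrix. Then every $W^i_{t_0}$ is positive definite, so $\cI_t=\emptyset$ for $t<t_0$. An FNE exists if and only if \eqref{test} holds at $t_0$. If it does, \emph{every} sequence $u_1,\dots,u_{t_0-1}$ is played in some FNE.
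\end{remark}

Algorithm \ref{alg} carries out the test. Once \eqref{win} is formed, it uses $O(TN(\ell(m+p)+m)^3)$ arithmetic operations. For fixed $T$ and rational inputs it runs in polynomial time.

\begin{algorithm}[ht]
\caption{Backward test for the $T$-stage game with all $R^{ij}\succeq0$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} offline data $\mathcal W_d$ and the cost parameters
\STATE Form \eqref{win} and bases of $\cZ_1,\dots,\cZ_T$; set $\cI_T=\cN$ and $V^i_{T+1}=0$
\FOR{$t=T,\dots,1$}
\STATE Form $H_t$ and $g_t$ by \eqref{stage}
\STATE If $(I-H_tH_t^\dagger)g_t(z)\ne0$ for $z=0$ or a basis vector $z$ of $\cZ_t$, return ``no FNE''
\STATE Compute $\kappa_t$, $V^i_t$ and $\cI_{t-1}$ by \eqref{upd}
\ENDFOR
\STATE \textbf{Output:} the paths $u_t\in\kappa_t(z_t)+\ker H_t$; the FNE is unique if and only if all $\ker H_t=0$
\end{algorithmic}
\end{algorithm}

We next ask whether less data could suffice. Call an observable system of lag at most $\ell$ \emph{consistent} if, from suitable initial states, it generates each offline trajectory and each element of $\cB_\ell$. Every consistent system defines a game on the same histories. In the spirit of \cite{vWETC}, we say that the data \emph{determine an FNE} if one profile is an FNE of all these games. An \emph{impulse response} is a trajectory with $z_1=0$, with $u_1$ a standard basis vector, and with zero later inputs.

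\begin{theorem}\label{thm:data}
Let the offline data be arbitrary exact trajectories of \eqref{sys}.
\begin{enumerate}
\item[(I)] Suppose that $T\ge2$, $n<p\ell$, and $Q^i\ne0$ for all $i$. For arbitrary cross weights, discount factors and references, the data determine an FNE if and only if at least one of the following holds.
\begin{enumerate}
\item[(a)] Assumption \ref{as} holds and the game has an FNE.
\item[(b)] The regressors $\phi_1,\dots,\phi_T$ of every impulse response lie in $\im M$, and $Q^iG^i_k=0$ for all $i$ and all $k<T$. In this case zero input is an FNE.
\end{enumerate}
\item[(II)] Let $T\ge1$ and $n\le p\ell$ be arbitrary. Suppose that Assumption \ref{as} fails and $G_k\ne0$ for some $k<T$. Then there are a consistent system and initial data $z_1\in\cB_\ell$ with the following property. For Lebesgue-almost every choice of cost parameters with $R^{ij}\succeq0$, this system and the true one each have a unique FNE, and the two FNEs prescribe different first moves at $z_1$.
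\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:data}.
\end{proof}

Part (II) shows that learning from the outputs during play does not help, because the first move is made before any new output is seen. Part (I) gives the exact number of samples.

\begin{corollary}\label{cor:len}
Under the hypotheses of Theorem \ref{thm:data}(I), suppose that the game has an FNE and that $Q^iG^i_k\ne0$ for some $i$ and some $k<T$. Data that determine an FNE contain at least $(m+1)(\ell+1)+n-1$ samples. If $(A,B)$ is controllable, one trajectory of this length suffices, whatever the horizon.
\end{corollary}

\begin{proof}
Assumption \ref{as} is necessary. It requires $m(\ell+1)+n$ columns, and hence at least $\ell$ more samples than that. By \cite[Theorem 3]{vW}, for a controllable and observable system and any $L$ above its lag, inputs can be chosen online so that a trajectory of length $(m+1)L+n-1$ has a depth-$L$ Hankel matrix of rank $mL+n$. Take $L=\ell+1$.
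\end{proof}

Finally, we compare \eqref{test} with the coupled equations of \cite[Theorem 3.7]{HYCM}. Those equations are the first-order conditions and cost recursion of an affine profile. For $R^{ij}\succeq0$ they are therefore solvable exactly when an affine FNE exists. Recall that $\exists\R$ is the class of problems reducible to real solvability of polynomial systems, and that it contains NP \cite{SS}.

\begin{theorem}\label{thm:hard}
Consider games with any number of scalar-input players, rational weights, $\delta_i=1$, zero references and $\ell=1$. Let the offline data be rational and satisfy Assumption 3.1 of \cite{HYCM}.
\begin{enumerate}
\item[(I)] For $T=2$ and zero cross weights, deciding whether an affine FNE exists is $\exists\R$-hard, even among games that have an FNE.
\item[(II)] For $T=3$ and cross weights that may be negative, deciding whether an FNE exists is NP-hard.
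\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

\section{Infinite-horizon Unknown-dynamics Game}\label{sec:inf}

For the infinite-horizon game with zero references, \cite{HYCM} studies the strategy that solves a $T$-stage game at every step and applies its first move. The convergence theorem there assumes the rank condition at every depth, which no finite data set satisfies. Its rate statement also assumes that the data-based gains converge. Both assumptions can be removed.

Let $\Pi$ be the orthogonal projector onto $\cB_\ell$. For a regular $T$-stage game with zero references, let $K_1(T)$ be the matrix of $z\mapsto\kappa_1(\Pi z)$. Let $\overline K_1(T)$ be the first-stage gain computed from $(A,B,C,D)$.

\begin{corollary}
Suppose that Assumption \ref{as} holds, the references are zero, and the $T$-stage game is regular for every $T$. Then $K_1(T)=\overline K_1(T)X\Pi$ for every $T$. Hence, for any individual horizons $T_i$, the strategies $u^i_t=E_i^\top K_1(T_i)z_t$ and $u^i_t=E_i^\top\overline K_1(T_i)x_t$ give the same trajectories and costs. If $\overline K_1(T)\to\overline K$, then
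\[
\|K_1(T)-\overline KX\Pi\|_2\le\|X\|_2\,\|\overline K_1(T)-\overline K\|_2\to0 .
\]
\end{corollary}

\begin{proof}
The identity is \eqref{same} in Appendix \ref{app:main}. The rest follows from $\Pi z_t=z_t$ and $x_t=Xz_t$.
\end{proof}

Convergence results for the known-dynamics game, such as the geometric bounds of \cite{HYMM}, therefore transfer to one finite data set. We do not address when the known-dynamics gains converge; the simulations in \cite{SHK} indicate that they need not.

\section{Examples and Further Analysis}\label{sec:ex}

The first two examples can be given offline data as rich as we like, so they satisfy the hypotheses of \cite{HYCM}.

\begin{example}\label{ex:two}
Let $N=T=2$, $x_{t+1}=x_t\in\R$, and $y_t=\col(u^1_t-2u^2_t,\ u^2_t-2u^1_t,\ x_t)$. Take $Q^1=\diag(1,0,0)$, $Q^2=\diag(0,1,0)$, $R^{ii}=\delta_i=1$ and zero cross weights. The only nonzero reference is $l^1_1=\col(2,0,0)$.

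The equilibria of stage 2 are $u^1_2=u^2_2=s$ with $s\in\R$, and they cost each player $s^2$. So $\cI_1=\emptyset$, and every $u_1$ is played in some FNE. For instance, the players can choose $u_1=0$, followed by $s=0$ if $u_1=0$ was observed and $s=2$ otherwise. A deviator pays at least $4$, while the costs on the path are $2$ and $0$. This FNE is not affine.

The known-dynamics game has no FNE. There $s$ cannot depend on $u_1$, so stage 1 requires both $u^1_1-u^2_1=1$ and $u^1_1=u^2_1$. Both assertions of \cite[Theorem 3.3]{HYCM} thus fail for this game.
\end{example}

\begin{example}\label{ex:six}
In the construction of Appendix \ref{app:hard}(a), take $q=1$, $\Lambda_1=\Lambda_2=1$, $\Omega_1=\Omega_2=0$, $\chi_1=(1,0,0)$ and $\chi_2=(0,1,0)$. The resulting six-player game has an FNE. It has no affine FNE, because one row cannot span both $\chi_1$ and $\chi_2$. Solvability of the equations in \cite[Theorem 3.7]{HYCM} is therefore not necessary for existence.
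\end{example}

\begin{example}
The numerical study in \cite{HYCM} has a controllable system with $m=p=\ell=2$ and $n=3$, and it has $Q^iG^i_0\neq0$. The rank condition used there needs at least $3T+11$ samples, that is, $161$ for $T=50$. By Corollary \ref{cor:len}, $11$ samples are necessary and sufficient for every $T\ge2$ at which an FNE exists.
\end{example}

\begin{example}
The hypothesis $n<p\ell$ cannot be deleted from Theorem \ref{thm:data}(I). Take one player, $y_t=u_{t-1}$, $\ell=1$ and zero references. Record two trajectories of length 2, with regressors $(u_{t-1},y_{t-1},u_t)=(0,1,0)$ and $(0,0,1)$. The consistent systems are $y_t=bu_{t-1}$ with $b\in\R$. Zero input is optimal for all of them, although neither (a) nor (b) holds.
\end{example}

\section{Conclusion}\label{sec:con}

Under a rank condition that does not depend on the horizon, one backward recursion decides whether the finite-horizon unknown-dynamics game has a unique FNE. For positive semidefinite cross weights it also decides existence and gives all equilibrium paths. Existence becomes hard to decide if affine strategies are required or the cross weights are indefinite. The rank condition is necessary under the hypotheses of Theorem \ref{thm:data}. That theorem assumes no prior knowledge beyond a bound on the lag. With a known state dimension, for example, less data can identify the system \cite{CR}, and the exact requirement for an FNE remains open. Noisy data are not covered.

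\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By \eqref{win}, the game after a history $U_{t-1}$ depends on that history only through $z_t$, up to a positive factor and an additive constant in each cost. For $z\in\cZ_t$, let $\Gamma_t(z)$ be this subgame. Its costs are $J^i_t(z,\pi)=\sum_{s\ge t}\delta_i^{s-t}c^i_s(y_s,u_s)$ for a path $\pi=(u_t,\dots,u_T)$. Let $\cE_t(z)$ be the set of paths of its subgame perfect equilibria (SPEs), with $\cE_{T+1}(z)$ containing only the empty path.

An FNE is a choice of one SPE of $\Gamma_1(z_1)$ for each $z_1$. Every $z\in\cZ_t$ occurs after some history, so an FNE can exist only if $\cE_t(z)\ne\emptyset$ for all such $z$. Write $z^u=\hat Az+\hat Bu$. The following is the standard decomposition into paths and punishments \cite{Abreu,BK}. It holds for all cross weights.

\begin{lemma}\label{lem:dec}
Suppose that $\cE_{t+1}$ is nonempty on $\cZ_{t+1}$, and let $z\in\cZ_t$. Then $(u,\pi)\in\cE_t(z)$ if and only if $\pi\in\cE_{t+1}(z^u)$ and the following holds for each $i$. For every $u'\ne u$ that differs from $u$ only in block $i$, some $\pi'\in\cE_{t+1}(z^{u'})$ satisfies $J^i_t(z,(u',\pi'))\ge J^i_t(z,(u,\pi))$.
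\end{lemma}

\begin{proof}
For necessity, let $\pi'$ be the path that the SPE prescribes after $u'$. For sufficiency, prescribe $u$ at stage $t$. Continue with an SPE with path $\pi$ after $u$, with an SPE with path $\pi'$ after each unilateral deviation $u'$, and with any SPE otherwise. This is well defined because $u'$ identifies the deviator. After any stage-$t$ input, no player can improve on the prescribed continuation. The stated inequalities then exclude every profitable deviation.
\end{proof}

\paragraph{(a) Part (I).} Since all $R^{ij}\succeq0$, backward induction shows that each $F^i_t$ and $V^i_t$ is a nonnegative quadratic function. In particular $W^i_t\succeq0$. We prove by backward induction that, if \eqref{test} holds at stages $t,\dots,T$, then for every $z\in\cZ_t$:
\begin{enumerate}
\item[(1)] $\cE_t(z)$ is the nonempty set of paths with $H_su_s=g_s(z_s)$ for all $s\ge t$;
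\item[(2)] for $i\in\cI_{t-1}$, the cost $J^i_t(z,\cdot)$ equals $V^i_t(z)$ on $\cE_t(z)$;
\item[(3)] for $i\notin\cI_{t-1}$, the cost $J^i_t(z,\cdot)$ is unbounded above on $\cE_t(z)$.
\end{enumerate}
These statements are trivial at $T+1$. Assume them at $t+1$ and apply Lemma \ref{lem:dec}.

For $i\notin\cI_t$, the condition of the lemma always holds, by (3). For $i\in\cI_t$, statement (2) shows that an input $u'$ followed by any equilibrium path costs $F^i_t(z,u')$. The condition then says that $u^i$ minimizes this convex function when the other blocks are fixed. That is equivalent to $E_i^\top(W^i_tu-g^i_t(z))=0$. Hence
\[
\cE_t(z)=\{(u,\pi):\ H_tu=g_t(z),\ \pi\in\cE_{t+1}(z^u)\}.
\]
If \eqref{test} fails at $t$, this set is empty for some $z\in\cZ_t$, and there is no FNE. Otherwise (1) holds, and $u$ ranges over $\kappa_t(z)+\ker H_t$.

It remains to check (2) and (3). If $i\notin\cI_t$, then (3) is inherited from stage $t+1$. Let $i\in\cI_t$ and $k\in\ker H_t$. The function $\lambda\mapsto F^i_t(z,\kappa_t(z)+\lambda k)$ is a nonnegative quadratic with second derivative $k^\top W^i_tk$.
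\begin{itemize}
\item If $i\in\cI_{t-1}$, it is affine and nonnegative, hence constant. This gives (2).
\item If $i\notin\cI_{t-1}$, some $k\in\ker H_t$ has $W^i_tk\ne0$. Then $k^\top W^i_tk>0$, which gives (3).
\end{itemize}
The case $t=1$ proves (I). The dimension follows because the paths are parametrized affinely and bijectively by the vectors $u_t-\kappa_t(z_t)\in\ker H_t$.

\paragraph{(b) Part (II).} Suppose that all stages after $t$ are regular, so that $\cI_t=\cN$. Then every FNE plays $\kappa_s(z_s)$ after every history of every stage $s>t$, with remaining costs $V^i_s(z_s)$. Indeed, given this for later stages, deviations at stage $s$ alone force $H_su_s=g_s(z_s)$, which has one solution. If the game is regular, each $F^i_s$ is also convex in $u^i$, so Lemma \ref{lem:dec} and induction show that an FNE exists. It is therefore unique.

Conversely, let $t$ be the last stage that is not regular, and let $\gamma$ be an FNE. We construct a second one. For every history, $\gamma_t(U_{t-1})$ is a Nash equilibrium of the static game with costs $F^i_t(z_t,\cdot)$. So all blocks $E_i^\top W^i_tE_i$ are positive semidefinite, and $H_t$ must be singular. This forces $N\ge2$, since one player always has $H_t\succeq R^{11}\succ0$.

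Choose $0\ne k\in\ker H_t$ and a history $h$ of stage $t$. If $t\ge2$, choose $h$ so that its last input differs from the one prescribed by $\gamma_{t-1}$ in the blocks of two players. Replace $\gamma_t(h)$ by $\gamma_t(h)+k$ and change nothing else.

The new input solves \eqref{stage}, so it is again a Nash equilibrium of the static game. Later play is unchanged, so the subgame at $h$ remains in equilibrium. The other subgames that start at stage $t$ or later do not contain $h$. In a subgame that starts earlier, $h$ is not reached when at most one player deviates. The new profile is thus a second FNE.

\paragraph{(c) Part (III).} If there is no FNE, both sets are empty. If there is exactly one, the game is regular. Run the recursion with $(A,B,C,D)$ in place of \eqref{win}, and mark the results with a bar. For $z\in\cB_\ell$ we have $z^u\in\cB_\ell$ and $Xz^u=AXz+Bu$. Backward induction gives
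\begin{equation}\label{same}
F^i_t(z,u)=\overline F^i_t(Xz,u),\qquad H_t=\overline H_t,\qquad \kappa_t(z)=\overline\kappa_t(Xz)\qquad(z\in\cB_\ell).
\end{equation}
So the unique FNE depends on the history only through the state.

Now suppose that two FNEs $\gamma$ and $\gamma'$ differ at a history $(z,u_1,\dots,u_{t-1})$. We may assume that $\gamma$ depends only on the state, since otherwise we are done. Let $\gamma''$ follow $\gamma'$ when the initial data are $z$, and $\gamma$ otherwise. Then $\gamma''$ is an FNE. Since $\dim\cB_\ell>n$, some $\tilde z\ne z$ in $\cB_\ell$ has $X\tilde z=Xz$. The histories $(z,u_1,\dots,u_{t-1})$ and $(\tilde z,u_1,\dots,u_{t-1})$ have the same state, but $\gamma''$ takes different values on them. So $\gamma''$ is not an FNE of the known-dynamics game. \qed

\section{Proof of Theorem \ref{thm:data}}\label{app:data}

Call a vector $\xi$ \emph{admissible} if $\xi^\top M=0$ and $\xi$ is not orthogonal to $\cR$. By Lemma \ref{lem:win}, such a vector exists exactly when Assumption \ref{as} fails. As is usual in informativity arguments \cite{vWETC}, we perturb the system in a direction that the data do not see. For $v\in\R^p$, let $\mathcal S_v$ be the system
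\[
y_t=(\Theta+v\xi^\top)\phi_t .
\]
Its observer-form realization has $p\ell$ states and lag $\ell$, and it generates every window of length $\ell$. Since $(\Theta+v\xi^\top)M=Y_f$, the system $\mathcal S_v$ is consistent. From initial data in $\cB_\ell$, the system $\mathcal S_0$ produces the true outputs.

Let $\eta_k\in\R^p$ be the block of $\xi$ that multiplies $y_{t-k}$. Let $d$ be the least $k$ with $\eta_k\ne0$, and $d=\infty$ if there is none. For fixed $z_1\in\cB_\ell$ and fixed inputs, the outputs $y_s(v)$ and regressors $\phi_s(v)$ of $\mathcal S_v$ are polynomials in $v$. Put $e_s=\xi^\top\phi_s(0)$, and let $\tau$ be the first $s\ge1$ with $e_s\ne0$, or $\tau=\infty$ if there is none.

\begin{lemma}\label{lem:lead}
The output $y_s(v)$ is constant for $s<\tau$, and $y_\tau(v)=y_\tau(0)+e_\tau v$ if $\tau<\infty$. If also $d<\infty$, the homogeneous part of highest degree of $y_{\tau+jd}(v)$ is $e_\tau(\eta_d^\top v)^jv$ for every $j\ge0$.
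\end{lemma}

\begin{proof}
We have $y_s(v)=\Theta\phi_s(v)+v\,\xi^\top\phi_s(v)$, which gives the first two claims by induction. The term $\Theta\phi_s(v)$ is affine in the outputs before stage $s$. The scalar $\xi^\top\phi_s(v)$ is $\eta_d^\top y_{s-d}(v)$ plus an affine function of the outputs before stage $s-d$. Induction gives $\deg y_s\le1+\lfloor(s-\tau)/d\rfloor$ for $s\ge\tau$. For $s=\tau+jd$ with $j\ge1$, only $v\,\eta_d^\top y_{s-d}(v)$ can then contribute in degree $j+1$. Induction on $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:xi}
Suppose that Assumption \ref{as} fails.
\begin{enumerate}
\item[(i)] If $n<p\ell$, every admissible $\xi$ can be replaced by an admissible vector with $d=1$ and the same values on $\cR$.
\item[(ii)] In all cases, for every $s\ge1$ there are an admissible $\xi$, initial data in $\cB_\ell$ and inputs for which $y_s(v)$ is not constant.
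\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\dim\cB_\ell<\ell(m+p)$, a nonzero linear form vanishes on $\cB_\ell$. It involves an output, because the inputs are free. Let the latest such output be at position $j$ of the window. Inputs at later positions do not affect the first $j$ outputs, so their coefficients are zero. The form therefore vanishes on $\cB_j$. By time invariance it also vanishes when applied to the last $j$ samples of a window. This gives a vector $\xi'\perp\cR$ whose coefficient of $y_{t-1}$ is nonzero. One of $\xi$ and $\xi+\xi'$ has $d=1$.

(ii) If $n<p\ell$, take $d=1$, choose $(z_1,u_1)\in\cR$ with $e_1\ne0$, and use Lemma \ref{lem:lead}.

If $n=p\ell$, the entries of $z_1$ are free. Take any admissible $\xi$. Let $a=s$ if $d=\infty$, and otherwise let $a\in\{1,\dots,d\}$ satisfy $a\equiv s\pmod d$. The forms $e_1,\dots,e_a$ involve no output after $y_0$. They are thus successive time shifts of one nonzero linear form in the free variables $z_1,u_1,\dots,u_a$. An earliest variable of $e_j$ does not occur in $e_{j+1},\dots,e_a$, so the forms are linearly independent. We can therefore arrange $\tau=a$, and Lemma \ref{lem:lead} applies.
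\end{proof}

\paragraph{(a) Part (I), sufficiency.} Every consistent system satisfies $y_t=\Theta'\phi_t$ for some $\Theta'$ with $\Theta'M=Y_f$. So $\Theta'=\Theta$ on $\im M$. Under Assumption \ref{as}, all consistent systems then give the same outputs from every $z_1\in\cB_\ell$, and they define the same game. Under condition (b), they share $G_0,\dots,G_{T-1}$. In none of them can player $i$ change $Q^iy_t$, $t\le T$, through her own inputs. Hence the profile that always plays zero is an FNE of all of them.

\paragraph{(b) Part (I), necessity.} Let $\gamma$ be an FNE for all consistent systems, including the true one. Suppose that Assumption \ref{as} and condition (b) both fail. We derive a contradiction.

Choose an admissible $\xi$ with $d=1$. If one of the impulse-response regressors in (b) lies outside $\im M$, choose $\xi$ not orthogonal to it. Lemma \ref{lem:xi}(i) allows both requirements.

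Let $G_k(v)$ be the Markov parameters of $\mathcal S_v$. Their columns are outputs of impulse responses. By Lemma \ref{lem:lead}, each column is either constant or has as its leading part a nonzero multiple of $(\eta_1^\top v)^jv$. Since $Q^i\ne0$, multiplying a nonconstant column by $Q^i$ gives a nonzero polynomial. The failure of (b) therefore implies that $Q^iG^i_k(v)\not\equiv0$ for some $i$ and some $k<T$. Let $r$ be the least such $k$ over all players, fix a player $i$ who attains it, and put $t=T-r$.

We have $\gamma_s=0$ for all $s>t$, by backward induction. Indeed, suppose that all inputs after stage $s$ are zero. Since $T-s<r$, the input $u^j_s$ does not affect $Q^jy_s,\dots,Q^jy_T$. So player $j$ minimizes $(u^j_s)^\top R^{jj}u^j_s$.

Fix a history $U_{t-1}$, let $u_t=\gamma_t(U_{t-1})$, and let the later inputs be zero. These inputs do not depend on $v$. The first-order condition of player $i$ at stage $t$ in $\mathcal S_v$ is
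\begin{equation}\label{foc}
\delta_i^rG^i_r(v)^\top Q^i\bigl(y_T(v)-l^i_T\bigr)+R^{ii}u^i_t=0\qquad\text{for all }v\in\R^p.
\end{equation}

The history can be chosen so that $e_1\ne0$. If $t\ge2$, this holds because $(z_1,u_1)$ ranges over $\cR$. If $t=1$, then $r=T-1\ge1$, so $G_0(v)$ is constant. The block of $\xi$ that multiplies the current input is then zero, and $e_1$ is a nonzero function of $z_1$ alone.

For this history, $y_T(v)$ has leading part $e_1(\eta_1^\top v)^{T-1}v$. Take a column $w(v)$ of $G^i_r(v)$ with $Q^iw(v)\not\equiv0$. The leading part of $w(v)^\top Q^i(y_T(v)-l^i_T)$ is a nonzero multiple of
\[
(w^\top Q^iv)(\eta_1^\top v)^{T-1}\qquad\text{or}\qquad(v^\top Q^iv)(\eta_1^\top v)^{T-1+j},
\]
according to whether $w$ is constant or not. In both cases it is a nonzero polynomial of positive degree. This contradicts \eqref{foc}.

\paragraph{(c) Part (II).} Fix $k<T$ with $G_k\ne0$. By Lemma \ref{lem:xi}(ii), there are $\xi$, $v$, $z_1$ and inputs with $y_{k+1}(v)\ne y_{k+1}(0)$. We compare the true system with $\mathcal S_v$ at $z_1$.

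Both systems have a representation \eqref{win}, which is all that Appendix \ref{app:main}(b) uses. For each of them, run the recursion with $\cI_t=\cN$ and $H_t^{-1}$. All its entries are rational functions of the cost parameters. When all $Q^i=0$, we get $V^i_t=0$, $\kappa_t=0$ and $H_t=\diag(R^{11},\dots,R^{NN})$. So no $\det H_t$ vanishes identically. For almost all parameters with $R^{ij}\succeq0$, both games are therefore regular and have a unique FNE.

It remains to show that the two first moves $\kappa_1(z_1)$ are different rational functions. Replace each $Q^i$ by $\varepsilon Q^i$. By backward induction, $\kappa_t=O(\varepsilon)$, and $V^i_t$ equals the cost of zero input up to $O(\varepsilon^2)$. Let $y^0_s$ be the zero-input response from $z_1$. The stage equation gives
\[
u^i_1=-\varepsilon(R^{ii})^{-1}\sum_{s=0}^{T-1}\delta_i^s(G^i_s)^\top Q^i\bigl(y^0_{s+1}-l^i_{s+1}\bigr)+O(\varepsilon^2).
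\]
Suppose that the two rational functions were equal. Comparing powers of $\delta_i$ shows that $(G^i_s)^\top Q^i(y^0_{s+1}-l^i_{s+1})$ is the same for both systems, for all $i$, $s$, $Q^i$ and $l^i_{s+1}$. Varying the references shows that the systems share $G_0,\dots,G_{T-1}$. Since $G^i_k\ne0$ for some $i$, varying $Q^i$ then shows that they share $y^0_{k+1}$. So they give the same $y_{k+1}$ from $z_1$ for all inputs, contrary to the choice of $v$. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We denote a player and her scalar input by the same letter, and we list twice the stage costs. Squares of single current inputs come from the weights $R^{ij}$. Every other square comes from an output that only this player weights. The state is also measured by outputs that nobody weights, so the lag is 1. As offline data we take a rational basis of $\cB_{T+2}$. It can be computed in polynomial time and satisfies Assumption 3.1 of \cite{HYCM}.

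\paragraph{(a) Part (I), the game.} We use an auxiliary problem. Its input is a list of rational matrices $\Lambda_k$ of full row rank with $q$ columns, rational matrices $\Omega_k$ with three columns, and rational row vectors $\chi_k$ of length three. It asks for $\Sigma\in\R^{q\times3}$ such that
\begin{equation}\label{span}
\chi_k\text{ lies in the row space of }\Lambda_k\Sigma+\Omega_k\quad\text{for every }k.
\end{equation}

Given an instance, take $T=2$ and players $a_j,b_j$ for $j\le q$ and $\alpha_k,\beta_k$ for each $k$. The state is $(\omega,\alpha_{t-1},\beta_{t-1})$, where $\omega\in\R^3$ is constant in time. The costs are
\begin{align*}
a_j:&\quad a_{j,t}^2+(a_{j,t}-2b_{j,t})^2, \qquad\qquad b_j:\quad b_{j,t}^2+(b_{j,t}-2a_{j,t})^2,\\
\alpha_k:&\quad \alpha_{k,t}^2+(\alpha_{k,t-1}-2\beta_{k,t-1}-\chi_k\omega)^2+\|\Lambda_ka_t+\Omega_k\omega\|^2,\\
\beta_k:&\quad \beta_{k,t}^2+(\beta_{k,t-1}-2\alpha_{k,t-1})^2 ,
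\end{align*}
where $a_t=\col(a_{1,t},\dots,a_{q,t})$. From here on, a single subscript on $a$, $b$, $\alpha$ or $\beta$ in a formula for the inputs denotes the stage.

The stage-2 equation is $a_2=b_2$ and $\alpha_2=\beta_2=0$. Since $\Lambda_k\ne0$, the set $\cI_1$ consists of the players $\beta_k$. Their stage-1 equations $\beta_{k,1}=\alpha_{k,1}$ are solvable. By Theorem \ref{thm:main}(I), the game has an FNE.

We claim that it has an affine FNE if and only if \eqref{span} is solvable. In an affine FNE, let $f_k\in\R^q$ be the coefficient of $\alpha_{k,1}$ in the strategy for $a_2$. The stage-1 first-order conditions of players $\beta_k$ and $\alpha_k$ are
\begin{equation}\label{aff}
\beta_{k,1}=\alpha_{k,1},\qquad
2\alpha_{k,1}-2\beta_{k,1}-\chi_k\omega+(\Lambda_kf_k)^\top(\Lambda_ka_2+\Omega_k\omega)=0 .
\end{equation}
Consider the initial data with zero earlier inputs, which depend linearly on $\omega$. On the equilibrium path, $a_2=\Sigma\omega+\sigma$ for some $\Sigma$ and $\sigma$. Comparing coefficients of $\omega$ in \eqref{aff} gives $\chi_k=(\Lambda_kf_k)^\top(\Lambda_k\Sigma+\Omega_k)$. So \eqref{span} holds.

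Conversely, let $\Sigma$ solve \eqref{span}. Since $\Lambda_k$ has full row rank, there are vectors $f_k$ satisfying the last identity. Consider the profile
\[
u_1=0,\qquad a_2=b_2=\Sigma\omega+\sum_kf_k\alpha_{k,1},\qquad\alpha_2=\beta_2=0 .
\]
It is affine, because $\omega$ is part of $z_1$. It solves the stage-2 equation after every history and satisfies \eqref{aff}. It also satisfies the stage-1 conditions of the players $a_j$ and $b_j$, whose first moves do not affect stage 2. Each cost is convex in the player's own input, so the profile is an FNE.

\paragraph{(b) Part (I), hardness of \eqref{span}.} Real solvability of a system of quadratic equations with integer coefficients is $\exists\R$-complete \cite{SS}. Introduce a variable for each product, and then write each variable as a difference of two new ones. This reduces the problem to finding \emph{nonzero} reals $x_1,\dots,x_J$ that satisfy equations of the forms $\lambda(x)=0$ and $\mu(x)\nu(x)=\lambda(x)$. Here $\lambda,\mu,\nu$ are nonconstant rational affine functions.

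Let $\Sigma$ have rows $\Sigma_j$ and $\Sigma'_j$ for $j\le J$. Impose the three conditions
\[
(1,0,0)\in\operatorname{span}\Sigma_j,\qquad(0,1,0)\in\operatorname{span}\Sigma'_j,\qquad(1,1,0)\in\operatorname{span}(\Sigma_j+\Sigma'_j).
\]
They hold exactly when $\Sigma_j=(x_j,0,0)$ and $\Sigma'_j=(0,x_j,0)$ with $x_j\ne0$. The equations are then expressed by
\begin{align*}
\lambda(x)=0&\iff(0,1,0)\in\operatorname{span}\{(\lambda(x),1,0)\},\\
\mu(x)\nu(x)=\lambda(x)&\iff(0,0,1)\in\operatorname{span}\{(\mu(x),1,0),\ (\lambda(x),\nu(x),1)\}.
\end{align*}
Each spanning row is a nontrivial rational combination of rows of $\Sigma$ plus a constant row. In the last condition, only the second row uses the $\Sigma'_j$. So every condition has the form \eqref{span} with $\Lambda_k$ of full row rank. This proves (I).

\paragraph{(c) Part (II).} Given a graph on $q$ vertices and an integer $\theta\ge0$, it is NP-hard to decide whether its maximum cut size $\mathrm{mc}$ exceeds $\theta$ \cite{GJS}. Let $\Delta$ be the signed edge-vertex incidence matrix. A convex function on a cube is maximized at a vertex, so
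\begin{equation}\label{cut}
\max\{\|\Delta h\|^2:\ |h_j|\le|s|\text{ for all }j\}=4s^2\,\mathrm{mc}.
\end{equation}

Take $T=3$, players $a,b,\alpha,\beta,f,g,h_1,\dots,h_q$, and the state $(\alpha_{t-1},\beta_{t-1},g_{t-1},g_{t-2})$. With $\mathbf h_t=\col(h_{1,t},\dots,h_{q,t})$, the costs are
\begin{align*}
a:&\quad a_t^2+(a_t-2b_t)^2, & b:&\quad b_t^2+(b_t-2a_t)^2,\\
\alpha:&\quad\alpha_t^2+(\alpha_{t-1}-2\beta_{t-1}+g_{t-1})^2, & \beta:&\quad\beta_t^2+(\beta_{t-1}-2\alpha_{t-1})^2,\\
f:&\quad f_t^2+(f_t-2g_{t-2})^2, & h_j:&\quad h_{j,t}^2-a_t^2,\\
g:&\quad g_t^2+\|\Delta\mathbf h_t\|^2-4\theta a_t^2-2f_t^2 .
\end{align*}
The equilibria of stage 3 have $a_3=b_3=s$ with $s$ arbitrary, $f_3=g_1$, and all other inputs zero. Apply Lemma \ref{lem:dec} at stage 2.
\begin{itemize}
\item Players $a$ and $b$ can be punished without bound through $s$, so they impose no condition.
\item The costs of $\alpha$, $\beta$ and $f$ do not depend on $s$. Their first-order conditions are equivalent to $\alpha_2=\beta_2$, $g_2=0$ and $f_2=g_0$.
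\item The worst continuation for $h_j$ is $s=0$. Her condition is $h_{j,2}^2\le s^2$.
\item The continuation $s=0$ is also the worst for $g$. Her condition holds because $g_2=0$.
\end{itemize}
These conditions describe $\cE_2(z)$, which is nonempty for every $z$. On this set, twice the cost of player $g$ over stages 2 and 3 is
\begin{equation}\label{gcost}
\|\Delta\mathbf h_2\|^2-4\theta(a_2^2+s^2)-2g_0^2-2g_1^2 .
\end{equation}

Suppose that $\mathrm{mc}\le\theta$. By \eqref{cut}, the quantity \eqref{gcost} is at most $-2g_1^2$. Fix the other first moves. Then twice the total cost of player $g$ is at most a constant minus $g_1^2$, under every equilibrium continuation. She has no best response, so there is no FNE.

Suppose that $\mathrm{mc}>\theta$. By \eqref{cut}, the quantity \eqref{gcost} is unbounded above on $\cE_2(z)$, so every first move of $g$ can be punished. Consider the path on which $f_t=g_{t-2}$ and all other inputs are zero. The same rule at stages 2 and 3 gives an element of $\cE_2$ after every first move. Against that continuation, no player other than $g$ gains by changing her first move. By Lemma \ref{lem:dec}, the path lies in $\cE_1(z_1)$ for every $z_1$, so an FNE exists.

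Hence the game has an FNE if and only if $\mathrm{mc}>\theta$. \qed

\begin{thebibliography}{99}
\bibitem{Abreu} D. Abreu, On the theory of infinitely repeated games with discounting, \emph{Econometrica}, 56 (1988), pp. 383--396.
\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed., SIAM, 1998.
\bibitem{BK} J.-P. Beno\^it and V. Krishna, Finitely repeated games, \emph{Econometrica}, 53 (1985), pp. 905--922.
\bibitem{CR} M. K. Camlibel and P. Rapisarda, Beyond the fundamental lemma: from finite time series to linear system, arXiv:2405.18962, 2024.
\bibitem{DJ} G.-H. Demeze-Jouatsa, A complete folk theorem for finitely repeated games, \emph{Internat. J. Game Theory}, 49 (2020), pp. 1129--1142.
\bibitem{DPT} C. De Persis and P. Tesi, Formulas for data-driven control: stabilization, optimality, and robustness, \emph{IEEE Trans. Automat. Control}, 65 (2020), pp. 909--924.
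\bibitem{GJS} M. R. Garey, D. S. Johnson, and L. Stockmeyer, Some simplified NP-complete graph problems, \emph{Theoret. Comput. Sci.}, 1 (1976), pp. 237--267.
\bibitem{HYCM} S. Huang, X. Yang, Z. Cao, and W. Mei, Linear-quadratic discrete-time dynamic games with unknown dynamics, arXiv:2506.22073, 2025.
\bibitem{HYMM} S. Huang, X. Yang, Y. Mu, and W. Mei, On finite-horizon approximation of an infinite-horizon feedback Nash equilibrium in discrete-time LQ games, arXiv:2506.19565.
\bibitem{MD} I. Markovsky and F. D\"orfler, Identifiability in the behavioral setting, \emph{IEEE Trans. Automat. Control}, 68 (2023), pp. 1667--1677.
\bibitem{MWRD} I. Markovsky, J. C. Willems, P. Rapisarda, and B. De Moor, Algorithms for deterministic balanced subspace identification, \emph{Automatica}, 41 (2005), pp. 755--766.
\bibitem{NMSM} B. Nortmann, A. Monti, M. Sassano, and T. Mylvaganam, Nash equilibria for linear quadratic discrete-time dynamic games via iterative and data-driven algorithms, \emph{IEEE Trans. Automat. Control}, 69 (2024).
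\bibitem{SHK} G. Salizzoni, S. Hall, and M. Kamgarpour, Bridging finite and infinite-horizon Nash equilibria in linear quadratic games, arXiv:2508.20675, 2025.
\bibitem{SS} M. Schaefer and D. \v{S}tefankovi\v{c}, Fixed points, Nash equilibria, and the existential theory of the reals, \emph{Theory Comput. Syst.}, 60 (2017), pp. 172--193.
\bibitem{Smith} L. Smith, Necessary and sufficient conditions for the perfect finite horizon folk theorem, \emph{Econometrica}, 63 (1995), pp. 425--430.
\bibitem{SC} J. Stevens and J. Coulson, Informativity for data-driven prediction, arXiv:2604.11726, 2026.
\bibitem{vW} H. J. van Waarde, Beyond persistent excitation: online experiment design for data-driven modeling and control, \emph{IEEE Control Syst. Lett.}, 6 (2022), pp. 319--324; arXiv:2102.11193.
\bibitem{vWETC} H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, Data informativity: a new perspective on data-driven analysis and control, \emph{IEEE Trans. Automat. Control}, 65 (2020), pp. 4753--4768.
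\bibitem{WRMD} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, A note on persistency of excitation, \emph{Systems Control Lett.}, 54 (2005), pp. 325--329.
\end{thebibliography}

\end{document}
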